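\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\Lam}{{\mathcal L}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{How often can the optimal BIBD-extended design change?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block design can be enlarged by adding copies of a balanced incomplete block design (BIBD). Once enough copies have been added, the $A$- and $D$-optimal choices of the initial design coincide and no longer change. We ask how often they can change before this happens. In the published computations, the best regular graph changes at most once.

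We show that, for every block size $k\geq2$ and every sufficiently large number of treatments $v\equiv1\pmod{k(k-1)}$, there is a number of initial blocks for which the optimal design changes with \emph{each} of the first $cv$ copies of a BIBD with concurrence $1$. Here $c>0$ is an absolute constant, and optimality is among all designs of the same size. An initial design that is optimal for one criterion at one of these stages is optimal at no other stage, and is never optimal for the other criterion. We describe the underlying regular graphs and estimate their second eigenvalue and their number of triangles. Finally, we give infinitely many orders and sizes for which no graph maximizes all Laplacian coefficients.

\keywords{$A$-optimality, $D$-optimality, BIBD-extended design, Regular graph design, Stable order, Laplacian coefficients}
\end{abstract}

\section{Introduction and Preliminaries}

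Suppose that $v$ treatments are to be compared in a large number of blocks of size $k<v$. A natural way to plan the experiment is to use most of the blocks for copies of a balanced design, and to choose the remaining blocks as well as possible. The balanced part gives the same information on every normalized treatment contrast. One might therefore expect the best choice of the remaining blocks to depend very little on the number of copies. This paper tests that expectation.

We recall the definitions that we need; see \cite{BC} for the statistical background. We assume the usual additive model with uncorrelated errors of equal variance. Let $d$ be a design with $b$ blocks, replications $r_1,\ldots,r_v$ and treatment-block incidence matrix $N_d$. Its information matrix is $L_d/k$, where
\[
L_d=k\diag(r_1,\ldots,r_v)-N_dN_d^\top .
\]
This is the Laplacian matrix of the \emph{concurrence graph}, the loopless multigraph in which distinct treatments $i$ and $j$ are joined by $(N_dN_d^\top)_{ij}$ edges. The concurrence graph has at most $b\binom k2$ edges. Equality holds exactly when $d$ is \emph{binary}, that is, when no treatment is repeated in a block.

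The \emph{non-trivial eigenvalues} $\rho_1,\ldots,\rho_{v-1}$ of a design or multigraph are the eigenvalues of its Laplacian matrix on the vectors with sum zero. The \emph{$A$-value} is their harmonic mean and the \emph{$D$-value} is their product; both are $0$ in the disconnected case. A design is \emph{$A$-optimal} or \emph{$D$-optimal} if it maximizes the corresponding value among all designs with the same $v$, $b$ and $k$.

Write $xK_v+G$ for the multigraph obtained from $G$ by adding $x$ edges between every two vertices. A binary design is a BIBD if its concurrence graph is $\lambda K_v$. It is a \emph{regular graph design} (RGD) if its concurrence graph is $\lambda K_v+G$ with $G$ simple and regular. For either criterion, we say that a simple $\delta$-regular graph $G$ on $v$ vertices is \emph{best at $x$} if it maximizes the value of $xK_v+G$ among all such graphs.

We always extend by a BIBD with $\lambda=1$. The \emph{BIBD-extended design} $d[y]$ consists of $d$ and $y$ copies of this BIBD. Its $D$-value is
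\begin{equation}\label{Dvalue}
\prod_{i=1}^{v-1}(vy+\rho_i)=\sum_{j=0}^{v-1}(vy)^{v-1-j}S_j ,
\end{equation}
where the \emph{Laplacian coefficient} $S_j$ is the $j$th elementary symmetric polynomial in the non-trivial eigenvalues of $d$. As in \cite{CC}, let $\Lam_i(v,b,k)$ be the set of Laplacian matrices of binary designs that maximize each of $S_1,\ldots,S_i$.

Earlier work mostly concerns very large $y$. Cheng \cite{Cheng} proved that in large systems the $A$- and $D$-optimal designs are RGDs, if these exist; see also \cite{CMW}. Cakiroglu and Cameron \cite{CC}, following Constantine \cite{Con86}, showed that both criteria eventually rank the extended designs lexicographically by $(S_1,S_2,\ldots)$. They call this the \emph{stable order}. They also observed that a member of $\Lam_{v-1}(v,b,k)$, if there is one, gives a $D$-optimal extension among the extended designs for every $y$. Among regular graphs, the top of the stable order consists of the trace-minimal graphs of \'Abrego et al.\ \cite{AFNW}, and these have the fewest triangles. Romero and Petingi \cite{RP} recently obtained infinite families of trace-minimal graphs that maximize the number of spanning trees among simple graphs.

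Much less is known about what happens before the order stabilizes. Cakiroglu \cite{Cak} ranked the connected regular graphs for a range of parameters with $v\leq20$. In her search the $D$-best graph never changed with $x$. The $A$-best graph changed only for $v=14$ and $\delta=5$, and only between $x=0$ and $x=1$. This case also refutes the conjecture, recalled in \cite{CC}, that the $A$- and $D$-best RGDs coincide. We know of no earlier example in which the best graph changes twice.

We show that the number of changes can grow linearly with $v$. The examples have $v$ odd and $\delta$ even and slightly below $v/2$. Let $\varepsilon$ be a sufficiently small absolute constant, put $h=(v-1)/2-\delta$, and suppose that $v^{2/3}\leq h\leq\varepsilon v$. We prove that a graph which is best at an integer $x$ with
\[
1/\varepsilon\leq x\leq h^3/v^2
\]
is best at no other integer $x'\geq1/\varepsilon$, and is best for the other criterion at no such $x'$ at all.

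The reason is parity. A regular graph of odd order and positive degree cannot be bipartite, and the best graphs turn out to be bipartite apart from one vertex. Lo \cite{Lo} determined the minimum number of triangles in this range of degrees, and it is attained by graphs of the same shape; see also \cite{CJK}. In such a graph, removing triangles creates a pair of adjacency eigenvalues close to $\pm\sigma$. The gain is linear in $\sigma$, the cost is quartic, and the balance between them moves with $x$. The main work is to show that the balance moves at every single step.

In Section \ref{sec:walks} we show that, for our parameters, only RGDs need to be compared. Section \ref{sec:structure} gives the structure of the best graphs, and Section \ref{sec:level} shows how they depend on $x$. In Section \ref{sec:designs} we pass to designs with any block size, and find parameters for which $\Lam_{v-1}(v,b,k)$ is empty.

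\section{$A$- and $D$-optimality and closed walks}\label{sec:walks}

Until the end of Section \ref{sec:level} we fix one of the two criteria and assume that
\begin{equation}\label{standing}
v=2n+1,\qquad \delta=n-h\ \text{ is even},\qquad v^{2/3}\leq h\leq\varepsilon v ,
\end{equation}
and that $x\geq1/\varepsilon$ is an integer. Here $1/\varepsilon$ is a sufficiently large integer, independent of all other parameters. Note that (\ref{standing}) forces $v\geq\varepsilon^{-3}$ and $h\geq\varepsilon^{-2}$. Constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity that tends to $0$ with $\varepsilon$, uniformly in $v$, $h$ and $x$.

For matrices, $\|\cdot\|$ is the operator norm, $\langle M,M'\rangle=\tr(M^\top M')$ and $\|M\|_F^2=\langle M,M\rangle$. We put
\[
s=vx+\delta,\qquad
c_j=\begin{cases}2/j&\text{for the $D$-criterion},\\ 1&\text{for the $A$-criterion}.\end{cases}
\]
Since $v/s\leq1/x\leq\varepsilon$, all the series below converge geometrically.

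Let $\mathcal B$ be the set of symmetric integer $v\times v$ matrices with trace $0$, all row sums equal to $\delta$, and all eigenvalues less than $s$. Consider a connected loopless multigraph with $v$ vertices, $x\binom v2+v\delta/2$ edges and Laplacian matrix $L$. Then $B=sI_v-xJ_v-L$ lies in $\mathcal B$, where $J_v$ is the all-$1$ matrix. The eigenvalues of $B$ are $\delta$ and the $s-\rho_i$. For the multigraph $xK_v+G$ with $G$ simple and $\delta$-regular, $B$ is the adjacency matrix $T$ of $G$.

For the $A$- and $D$-criterion respectively, define
\[
\varphi(\mu)=\frac{s^3}{s-\mu}-s^2-s\mu,
\qquad
\varphi(\mu)=-2s^2\log\Big(1-\frac\mu s\Big)-2s\mu .
\]
As $\tr B=0$, maximizing the value of the multigraph is the same as minimizing $\tr\varphi(B)$. For $|\mu|<s$ we have $\varphi(\mu)=\sum_{j\geq2}c_js^{2-j}\mu^j$. All simple $\delta$-regular graphs have $\tr T^2=v\delta$, so $G$ is best at $x$ if and only if it minimizes
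\begin{equation}\label{F}
F(T)=\sum_{j\geq3}c_js^{4-j}\tr T^j .
\end{equation}
Here $\tr T^j$ counts the closed walks of length $j$. In particular, $\tr T^3=6t(G)$, where $t(G)$ is the number of triangles.

If $B$ and $\Delta$ are symmetric and $B_\alpha=B+\alpha\Delta$, then
\begin{equation}\label{derivatives}
\frac{d}{d\alpha}\tr B_\alpha^j=j\langle B_\alpha^{j-1},\Delta\rangle,\qquad
\frac{d^2}{d\alpha^2}\tr B_\alpha^j=j\sum_{p+q=j-2}\tr(B_\alpha^p\Delta B_\alpha^q\Delta).
\end{equation}

We need a form of Cheng's theorem in which the lower bound on $x$ does not depend on $v$. The proof moves one edge at a time. This is a standard device, which is also the starting point of Constantine's recent proof \cite{Con26} that simple graphs with the most spanning trees are almost regular.

\begin{proposition}\label{prop:RGD}
Every multigraph of maximum value among the loopless multigraphs with $v$ vertices and $x\binom v2+v\delta/2$ edges has the form $xK_v+G$, with $G$ simple and $\delta$-regular.
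\end{proposition}
\begin{proof}
It suffices to show that $\tr\varphi(B)$ has a minimum on $\mathcal B$, and that every minimizer is a $(0,1)$-matrix. The two functions $\varphi$ can be written as
\[
\frac{\mu^2}{1-\mu/s}\qquad\text{and}\qquad\int_0^1\frac{2\alpha\mu^2}{1-\alpha\mu/s}\,d\alpha .
\]
Hence $\varphi(\mu)\geq\mu^2/(1+|\mu|/v)$ for all $\mu<s$. Also, a simple $\delta$-regular graph has $\tr\varphi(T)\leq2v\delta\leq v^2$. Every $B\in\mathcal B$ with $\tr\varphi(B)\leq v^2$ satisfies $\|B\|\leq2v$, and therefore $\|B\|_F^2\leq3v^2$. So a minimizer $B$ exists and satisfies these bounds. Write
\[
\Omega=\tfrac12\varphi'(B)=B+BQB,
\]
where $Q$ is a power series in $B$ with $\|Q\|=O(1/s)$. The matrix $\Omega$ is symmetric, has constant row sums, and has $\|\Omega\|_F=O(v)$.

For distinct $i,i',l$, let $\Delta$ be the symmetric integer matrix such that
\[
\langle M,\Delta\rangle=2(M_{il}-M_{i'l})-(M_{ii}-M_{i'i'})
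\]
for all symmetric $M$. It has zero trace and zero row sums, and $\|\Delta\|_F^2=6$. Thus $B\pm\Delta\in\mathcal B$, and (\ref{derivatives}) gives
\[
0\leq\tr\varphi(B\pm\Delta)-\tr\varphi(B)=\pm2\langle\Omega,\Delta\rangle+6+O(1/x).
\]
Therefore
\begin{equation}\label{shift}
|\langle\Omega,\Delta\rangle|\leq3+O(1/x).
\end{equation}

The sum of $\langle\Omega,\Delta\rangle$ over all $l\neq i,i'$ is $-v(\Omega_{ii}-\Omega_{i'i'})$. So any two diagonal entries of $\Omega$ differ by $O(1)$. By (\ref{shift}) and symmetry, any two off-diagonal entries also differ by $O(1)$. Since $\|\Omega\|_F=O(v)$, the diagonal entries are $O(\sqrt v)$ and the other entries are $O(1)$. Hence the columns of $\Omega$ have length $O(\sqrt v)$, and so do the columns of $B=(I_v+BQ)^{-1}\Omega$. It follows that every entry of $BQB$ is $O(v/s)=O(1/x)$. As $\langle B,\Delta\rangle$ is an integer, (\ref{shift}) now gives $|\langle B,\Delta\rangle|\leq3$.

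Suppose that $B_{ii}-B_{i'i'}\geq2$. The two rows have equal sums, so $B_{il}-B_{i'l}\leq-1$ for some $l\neq i,i'$. Then $\langle B,\Delta\rangle\leq-4$, which is impossible. Hence the diagonal entries differ by at most $1$, and they vanish because $\tr B=0$. It now follows that the off-diagonal entries of any column differ by at most $1$. Their mean $\delta/(v-1)$ lies strictly between $0$ and $1$, so each of them is $0$ or $1$.
\end{proof}

\section{The structure of the $A$- and $D$-best graphs}\label{sec:structure}

An \emph{apex partition} of a $\delta$-regular graph is a partition of its vertices into a single vertex $w$ and two independent sets $X$ and $Y$ of size $n$, each containing $\delta/2$ neighbours of $w$. We show that every best graph has one. Following the usual stability method of extremal graph theory, we first find the partition approximately and then remove its defects.

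Write $e(U)$ for the number of edges inside a set $U$ of vertices, and put
\[
F_0=\sum_{j\geq4,\ j\text{ even}}2c_js^{3-j}\delta^j=O(v^3/x).
\]

\begin{lemma}\label{lem:competitor}
Some simple $\delta$-regular graph on $v$ vertices satisfies
\[
F(T)/s\leq6c_3\cdot\delta^2/4+F_0+O(v^2/x).
\]
\end{lemma}
\begin{proof}
The equation $z_1+z_2=z_3+z_4$ has $n^3$ solutions in $\mathbb Z_n$. Of these, $O(n^2)$ have a repeated entry and $n$ have all entries equal. A random $h$-subset of $\mathbb Z_n$ contains $j$ given elements with probability at most $(h/n)^j$. So some $h$-subset $\Sigma$ contains at most $h^4/n+O(h^2)$ solutions. By orthogonality of the characters $\chi$ of $\mathbb Z_n$,
\[
\sum_{\chi\neq1}|\chi(\Sigma)|^4=O(nh^2),\qquad\text{where }\chi(\Sigma)=\sum_{z\in\Sigma}\chi(z).
\]

Take two copies of $\mathbb Z_n$, and join $u$ in the first to $z$ in the second whenever $z-u\notin\Sigma$. This bipartite graph is $\delta$-regular, with eigenvalues $\pm\delta$ and $\pm|\chi(\Sigma)|$ for $\chi\neq1$. It has no closed walks of odd length, and $2\delta^j+O(v^{j-1})$ closed walks of each even length $j\geq4$.

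Delete a matching of $\delta/2$ edges and join their ends to a new vertex. The resulting graph is $\delta$-regular and has at most $\delta^2/4$ triangles. At most $j\delta^{j-1}$ closed walks of length $j$ visit the new vertex. The statement follows from (\ref{F}).
\end{proof}

\begin{lemma}\label{lem:approximate}
Let $G$ be best at $x$. Its vertices can be partitioned as $\{w\}\cup X\cup Y$, with $|X|=|Y|=n$, so that $e(Y)\leq e(X)=o(v)$ and $w$ has exactly $\delta/2-e(X)+e(Y)$ neighbours in $X$.
\end{lemma}
\begin{proof}
All terms of (\ref{F}) are non-negative, so Lemma \ref{lem:competitor} gives $t(G)=O(\varepsilon v^3)$. Hence the neighbourhood of some vertex contains $O(\varepsilon v^2)$ edges. By regularity, every partition of the vertices into sets $U$ and $U'$ satisfies
\begin{equation}\label{parity}
2e(U)-2e(U')=\delta(|U|-|U'|).
\end{equation}
Since $v-2\delta=2h+1$, the complement of that neighbourhood also contains $O(\varepsilon v^2)$ edges.

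Choose a partition $X^+\cup Y$, with $|X^+|>|Y|$, that minimizes the number $m=e(X^+)+e(Y)$ of \emph{inner} edges. Then $m=O(\varepsilon v^2)$. By (\ref{parity}), $m\geq\delta/2$ and both parts have size $\delta+o(v)$. Let $i(u)$ be the number of inner edges at $u$, and let $w$ maximize $i(w)$. Minimality of $m$ gives $i(w)\leq\delta/2$.

At most $2m/(\varepsilon^{1/3}v)$ vertices have $i(u)\geq\varepsilon^{1/3}v$. The number of edges between such vertices is at most $2m^2/(\varepsilon^{2/3}v^2)=o(m)$. Hence the average of $i(u)+i(u')$ over the inner edges $uu'$ is at most $i(w)+o(v)$. The ends of an inner edge $uu'$ have at least $\delta-i(u)-i(u')-o(v)$ common neighbours in the other part. Different inner edges give different triangles in this way, so
\[
t(G)\geq m\big(\delta-i(w)-o(v)\big).
\]

The vector equal to $1$ on $X^+$ and $-1$ on $Y$ shows that $T$ has an eigenvalue at most $-\delta+4m/v$. So $\tr T^j\geq2\delta^j-4jm\delta^{j-1}/v$ for even $j$, and
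\[
F(T)/s\geq6c_3t(G)+F_0-O(mv/x).
\]
Comparing with Lemma \ref{lem:competitor}, we obtain
\[
m\big(\delta-i(w)-o(v)\big)\leq\delta^2/4+o(v^2).
\]
Both $m$ and $\delta-i(w)$ are at least $\delta/2$, so both equal $\delta/2+o(v)$.

Now (\ref{parity}) forces $|X^+|=|Y|+1$ and $e(X^+)=\delta/2+e(Y)$. Thus $e(Y)=o(v)$, and so $w\in X^+$. For $X=X^+\setminus\{w\}$ we have $e(X)=e(Y)+\delta/2-i(w)$, which gives all the assertions.
\end{proof}

\begin{proposition}\label{prop:apex}
Every graph that is best at $x$ has an apex partition.
\end{proposition}
\begin{proof}
Take the partition of Lemma \ref{lem:approximate}. It suffices to prove that $e(X)=0$. Let $H$ be the bipartite graph of the non-adjacent pairs in $X\times Y$. All degrees of $H$ are at least $h$ and at most $o(v)$, so $H$ has at least $nh$ edges. A set $U$ of $o(v)$ vertices meets at most $|U|(h+1)+2e(X)+2e(Y)=o(vh)$ of them.

For any $u\in X$ and $z\in Y$ there is a path $u\,z_1\,u_2\,z_2\,u_1\,z$, with $u_1,u_2\in X$ and $z_1,z_2\in Y$, whose edges lie alternately in $H$ and $G$, starting with $H$. Indeed, choose $H$-neighbours $z_1$ of $u$ and $u_1$ of $z$, and then an edge $u_2z_2$ of $H$ that avoids all $H$-neighbours of $z_1$ and $u_1$. The four internal vertices can be chosen to be distinct and to avoid any set of bounded size. Exchanging edges and non-edges of $G$ along this path raises the degrees of $u$ and $z$ by $1$ and preserves all other degrees.

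Suppose that $X$ contains an edge $uu'$, and delete it. If $Y$ contains an edge $zz'$, delete that too. Otherwise, delete an edge $wz$ with $z\in Y$, insert a new edge $wu''$ with $u''\in X\setminus\{u,u'\}$, and delete an edge $u''z'$ with $z'\in Y\setminus\{z\}$. In both cases the vertices $u,u',z,z'$ now have degree $\delta-1$, and all others have degree $\delta$. Restore regularity with two disjoint paths as above, from $u$ to $z$ and from $u'$ to $z'$, avoiding $u''$.

We have destroyed at least $\delta-o(v)$ triangles on $uu'$. The edge $wu''$, if inserted, lies in at most $\delta/2+o(v)$ triangles. Each of the six other new edges lies in at most $1+e(X)+e(Y)=o(v)$ triangles. So $t(G)$ falls by at least $\delta/2-o(v)$.

Each new edge lies on at most $2j\delta^{j-2}$ closed walks of length $j$. Hence the terms of $F(T)/s$ with $j\geq4$ rise by at most $O(v/x)=o(v)$ in total. Thus $F$ decreases, a contradiction.
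\end{proof}

\section{$A$- and $D$-best graphs for different values of $x$}\label{sec:level}

Let $G$ be best at $x$, and fix any apex partition $\{w\}\cup X\cup Y$ of $G$. Let $X_1\subset X$ and $Y_1\subset Y$ consist of the neighbours of $w$, and let $X_2=X\setminus X_1$ and $Y_2=Y\setminus Y_1$. Put $n_1=\delta/2$, $n_2=n-n_1$ and
\[
\omega=\frac{n_1n_2}{n}=\frac{n^2-h^2}{4n},\qquad \Lambda=(vh^2)^{1/4}.
\]
By (\ref{standing}) we have $\sqrt v\leq\Lambda=o(h)$. Writing $\one_U$ for the indicator vector of $U$, define the orthogonal unit vectors
\[
\xi=\omega^{-1/2}\Big(\one_{X_1}-\frac{n_1}n\one_X\Big),\qquad
\zeta=\omega^{-1/2}\Big(\one_{Y_1}-\frac{n_1}n\one_Y\Big).
\]
The two quantities that we shall estimate are
\[
\sigma=-\xi^\top T\zeta,\qquad \theta=-\frac{\xi^\top T^3\zeta}{\omega}.
\]
They depend only on $G$ and the partition, and not on $x$ or the criterion.

Let $P_0$ be the orthogonal projection onto the span of $\one_{\{w\}}$, $\one_X$ and $\one_Y$, and let $P=I_v-P_0$. Put
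\begin{gather*}
\Pi=\xi\xi^\top+\zeta\zeta^\top,\qquad W=\xi\zeta^\top+\zeta\xi^\top,\\
K=PTP,\qquad \bar K=\Pi K\Pi=-\sigma W,\qquad R=K-\bar K .
\end{gather*}
The matrices $W$, $K$ and $R$ have zero row sums and vanish outside $X\times Y$ and $Y\times X$. Also $\Pi R\Pi=0$.

Let $H$ again be the graph of the non-adjacent pairs in $X\times Y$, and use the same letter for its $v\times v$ adjacency matrix. Its degrees are $h+1$ on $X_1\cup Y_1$ and $h$ on $X_2\cup Y_2$. Since $K=-PHP$, we have
\begin{equation}\label{normK}
|\sigma|\leq\|K\|\leq h+1 .
\end{equation}
Expanding $\sigma=\xi^\top H\zeta$ gives $\omega\sigma=\one_{X_1}^\top H\one_{Y_1}-n_1^2h/n+O(v)$. Also $t(G)=n_1^2-\one_{X_1}^\top H\one_{Y_1}$ and $n_1^2/n=n_1-\omega$. Therefore
\begin{equation}\label{triangles}
t(G)=\frac\delta4(3\delta-v-1)+\omega(h-\sigma)+O(v).
\end{equation}

Next, we have
\[
PT\one_{\{w\}}=\sqrt\omega(\xi+\zeta),\qquad PT\one_X=-\sqrt\omega\,\zeta,\qquad PT\one_Y=-\sqrt\omega\,\xi .
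\]
So $C=PTP_0$ satisfies $C=\Pi C$ and $\|C\|=O(\sqrt v)$. Insert $P+P_0$ between consecutive factors of $T^j$, and group the terms by the first and last occurrence of $P_0$. This gives
\begin{equation}\label{expansion}
PT^jP=K^j+\sum_{p+l+q=j-2}K^pM_lK^q,\qquad M_l=CT^lC^\top .
\end{equation}
Here $M_l=\Pi M_l\Pi$ has rank at most $2$ and norm $O(v^{l+1})$.

Finally, let $\Gamma$ be the gradient of $F$ at $T$, and let $\gamma=\xi^\top\Gamma\zeta$. Thus
\[
\Gamma=\sum_{j\geq2}(j+1)c_{j+1}s^{3-j}T^j,\qquad \langle\Gamma,W\rangle=2\gamma .
\]
The first lemma says that $T$ almost satisfies the first-order conditions for a minimum over weighted graphs.

\begin{lemma}\label{lem:cycles}
If $\tau=\sigma$ or $-h/2\leq\tau\leq h$, then
\[
2(\sigma-\tau)\gamma-\langle\Gamma,R\rangle\geq-O(\Lambda^4).
\]
\end{lemma}
\begin{proof}
Consider a cycle of length $\ell$ between $X$ and $Y$ whose edges lie alternately in $H$ and $G$. Let $\Delta$ be the symmetric matrix equal to $1$ on its $H$-edges, $-1$ on its $G$-edges, and $0$ elsewhere. Then $T+\Delta$ is the adjacency matrix of a $\delta$-regular graph with the same apex partition. For $0\leq\alpha\leq1$, the matrix $T_\alpha=T+\alpha\Delta$ has norm $\delta$.

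Each of the $\ell$ non-zero columns of $\Delta$ has the form $\one_{\{u\}}-\one_{\{u'\}}$, with $u$ and $u'$ in the same part. In both graphs, the neighbourhoods of $u$ and $u'$ are $\delta$-subsets of a set of size $n+1$, so they differ in at most $2(h+1)$ vertices. Hence $\|T_\alpha\Delta\|_F^2\leq2(h+1)\ell$ for $\alpha=0,1$, and by convexity for all $\alpha\in[0,1]$.

The function $\tr T_\alpha^3$ is affine in $\alpha$, because every triangle uses exactly one pair from $X\times Y$. For $p+q\geq2$, the Cauchy--Schwarz inequality gives
\[
|\tr(T_\alpha^p\Delta T_\alpha^q\Delta)|\leq\delta^{p+q-2}\|T_\alpha\Delta\|_F^2 .
\]
Since $G$ is best, it follows from (\ref{derivatives}) that
\begin{equation}\label{onecycle}
0\leq F(T+\Delta)-F(T)=\langle\Gamma,\Delta\rangle+O(h\ell).
\end{equation}

Now put
\[
Z=T-K-\tau W=T-R+(\sigma-\tau)W.
\]
We claim that the entries of $Z$ on $X\times Y$ lie in $[0,1]$. If $\tau=\sigma$, then $Z=(P_0+\Pi)T(P_0+\Pi)$, so these entries are averages of $T$ over the sets $X_i\times Y_j$. In general, $n(1-Z_{uz})$ equals
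\[
\begin{array}{ll}
h+1+n_2/n+\tau n_2/n_1&\text{on }X_1\times Y_1,\\
h+n_2/n-\tau&\text{on }X_1\times Y_2\text{ and }X_2\times Y_1,\\
h-n_1/n+\tau n_1/n_2&\text{on }X_2\times Y_2 .
\end{array}
\]
As $n_1/n_2=1-o(1)$, these numbers lie in $[0,3h]$ when $-h/2\leq\tau\leq h$. This proves the claim.

Direct the edges of $H$ from $X$ to $Y$, and the edges of $G-w$ from $Y$ to $X$. By the claim, and because $Z-T$ has zero row sums, the weights $|Z_{uz}-T_{uz}|$ form a circulation. Its total weight is twice its weight on $H$, so it is $O(vh)$. A circulation is a non-negative combination of directed cycles. Hence $Z-T=\sum_i\alpha_i\Delta_i$, where $\alpha_i\geq0$, the $\Delta_i$ come from alternating cycles of lengths $\ell_i$, and $\sum_i\alpha_i\ell_i=O(vh)$. Summing (\ref{onecycle}) with the weights $\alpha_i$ gives $\langle\Gamma,Z-T\rangle\geq-O(vh^2)$, which is the statement.
\end{proof}

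\begin{lemma}\label{lem:remainder}
We have $\|R\|=O(\Lambda)$, and
\begin{equation}\label{variational}
(\sigma-\tau)\gamma\geq-O(\Lambda^4)\qquad\text{for }-h/2\leq\tau\leq h .
\end{equation}
\end{lemma}
\begin{proof}
We bound $\langle\Gamma,R\rangle$ from below, term by term. On $X\times Y$ the matrix $T^2$ equals $\one_{X_1}\one_{Y_1}^\top$. Therefore
\begin{equation}\label{square}
\xi^\top T^2\zeta=\omega\qquad\text{and}\qquad\langle T^2,R\rangle=2\omega\,\xi^\top R\zeta=0 .
\end{equation}

Let $j\geq3$. Since $\Pi\bar K^qR\bar K^p\Pi=0$, replacing the factors $K$ by $\bar K$ one at a time shows that
\[
\|\Pi K^qRK^p\Pi\|\leq(p+q)v^{p+q-1}\|R\|^2 .
\]
So (\ref{expansion}) gives
\[
\langle T^j,R\rangle=\tr(K^jR)+O\big(j^3v^{j-2}\|R\|^2\big).
\]
For even $j$ we have $\tr(K^jR)=0$, because $K^j$ vanishes on $X\times Y$. For odd $j$ the function $M\mapsto\tr M^{j+1}$ is convex on symmetric matrices, so
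\[
(j+1)\tr(K^jR)\geq\tr K^{j+1}-\tr\bar K^{j+1}\geq2\|K\|^{j+1}-2\sigma^{j+1}\geq0 .
\]
Here we used (\ref{normK}) and the symmetry of the spectrum of $K$ about $0$.

For $j=3$ we need more. Let $V=\bar KR+R\bar K$. Using $\bar KR\bar K=0$, we get
\begin{align*}
\tr(K^3R)&=\tr R^4+3\tr(\bar KR^3)+2\tr(\bar K^2R^2)\\
&=\big\|V+\tfrac34R^2\big\|_F^2+\tfrac7{16}\tr R^4\ \geq\ \tfrac7{16}\|R\|^4 .
\end{align*}
As $4c_4\geq2$, summing over $j$ gives
\[
\langle\Gamma,R\rangle\geq\tfrac78\|R\|^4-O\big(v\|R\|^2\big).
\]

Lemma \ref{lem:cycles} with $\tau=\sigma$ says that the left side is at most $O(\Lambda^4)$. Since $v\leq\Lambda^2$, it follows that $\|R\|=O(\Lambda)$, and then that $\langle\Gamma,R\rangle\geq-O(\Lambda^4)$. A second application of Lemma \ref{lem:cycles} gives (\ref{variational}).
\end{proof}

Let $\kappa=3c_3/(4c_4)$, so that $\kappa=1$ for the $D$-criterion and $\kappa=3/4$ for the $A$-criterion. Put
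\[
\sigma_*=(\kappa s\omega)^{1/3},\qquad\tau_*=\min\{\sigma_*,h\}.
\]
Note that $\sigma_*^3=(1+o(1))\kappa xv^2/8$.

\begin{proposition}\label{prop:sigma}
We have $\sigma=\tau_*+O(\Lambda+\sigma_*/x)$.
\end{proposition}
\begin{proof}
By (\ref{expansion}), $\xi^\top T^j\zeta=\xi^\top K^j\zeta+O(j^2v^{j-1})$. For even $j$ we have $\xi^\top K^j\zeta=0$. Using this for $j\geq4$, together with (\ref{square}), we find that
\begin{equation}\label{gamma}
\frac{\gamma}{4c_4}=\omega(\kappa s-\theta)+O\Big(\frac{v^2}x+\frac{\|K\|^5}{s^2}\Big).
\end{equation}
In the expansion of $\Pi(\bar K+R)^3\Pi$, the terms with exactly one factor $R$ vanish. Hence
\[
\omega\theta=-\xi^\top K^3\zeta+O(v^2)=\sigma^3+O(|\sigma|\Lambda^2+\Lambda^3+v^2).
\]
Let $\nu=\max\{|\sigma|,\sigma_*\}$. Then $v^2=O(\nu^3/x)$, $\|K\|\leq\nu+O(\Lambda)$ and $\|K\|/s\leq1/x$. Therefore
\begin{equation}\label{cubic}
\frac{\gamma}{4c_4}=\sigma_*^3-\sigma^3+O(\nu^3/x+\nu\Lambda^2+\Lambda^3).
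\end{equation}

Suppose that $\beta=|\sigma-\tau_*|\geq C_1(\Lambda+\sigma_*/x)$, where $C_1$ is a large absolute constant. If $\sigma_*>h$, then $\sigma<h$ by (\ref{normK}), since $\beta>1$. So in all cases $\sigma-\tau_*$ and $\sigma-\sigma_*$ have the same sign, and $\beta'=|\sigma-\sigma_*|\geq\beta$.

We have $\beta'/2\leq\nu\leq\sigma_*+\beta'$, so the error term in (\ref{cubic}) is $O\big((C_1^{-1}+\varepsilon)\beta'\nu^2\big)$. On the other hand, $|\sigma_*^3-\sigma^3|\geq\frac34\beta'\nu^2$. For large $C_1$ and small $\varepsilon$ it follows that
\[
(\sigma-\tau_*)\gamma\leq-\beta\beta'\nu^2\leq-\beta^4/4\leq-C_1^4\Lambda^4/4 .
\]
If $C_1$ is large enough, this contradicts (\ref{variational}) with $\tau=\tau_*$.
\end{proof}

The error in Proposition \ref{prop:sigma} is too large to distinguish $x$ from $x+1$. For this purpose we use $\theta$.

\begin{proposition}\label{prop:theta}
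If $-h/4\leq\sigma\leq3h/4$, then $\theta/v=\kappa(x+\frac12)+O(\varepsilon)$.
\end{proposition}
\begin{proof}
Apply (\ref{variational}) with $\tau=\sigma+h/4$ and with $\tau=\sigma-h/4$. This gives $|\gamma|=O(\Lambda^4/h)=O(vh)$.

By Lemma \ref{lem:remainder} and Proposition \ref{prop:sigma}, $\|K\|=O(\sigma_*+\Lambda)$. Also $\|K\|\leq v$ and $\Lambda\leq v^{3/4}$, so
\[
\|K\|^5=O(\sigma_*^3v^2+\Lambda^5)=O(xv^4).
\]
Hence the error term in (\ref{gamma}) is $O(v^2/x)$. Dividing by $\omega$, which has order $v$, we obtain $\theta=\kappa s+O(h+v/x)$. Finally, $h+v/x\leq2\varepsilon v$ and $s/v=x+\frac12+O(\varepsilon)$.
\end{proof}

\begin{theorem}\label{thm:graphs}
There is an absolute constant $\varepsilon>0$, with $1/\varepsilon$ an integer, for which the following holds. Let $v$, $\delta$ and $h$ satisfy (\ref{standing}), let $x\geq1/\varepsilon$ be an integer, and let $G$ be $A$-best or $D$-best at $x$.
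\begin{enumerate}
\item The graph $G$ has an apex partition. Put $\kappa=3/4$ for the $A$-criterion and $\kappa=1$ for the $D$-criterion, and let
\[
\omega=\frac{n^2-h^2}{4n},\quad
\tau_*=\min\big\{(\kappa\omega(vx+\delta))^{1/3},h\big\},\quad
E=v^{1/4}h^{1/2}+(v/x)^{2/3}.
\]
Then the second largest adjacency eigenvalue of $G$ is $\tau_*+O(E)$, and
\[
t(G)=\frac\delta4(3\delta-v-1)+\omega(h-\tau_*)+O(vE).
\]
\item Suppose also that $x\leq h^3/v^2$. If $G$ is best for one of the two criteria at an integer $x'\geq1/\varepsilon$, then $x'=x$ and the criterion is the same.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item The partition is given by Proposition \ref{prop:apex}. The formula for $t(G)$ follows from (\ref{triangles}) and Proposition \ref{prop:sigma}, since $\sigma_*/x=O((v/x)^{2/3})$.

On the range of $P_0$, the matrix $P_0TP_0$ has eigenvalues $\delta$, $-n_1/n$ and $-\delta+n_1/n$. So the second largest eigenvalue of $P_0TP_0+K$ is
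\[
\|K\|=|\sigma|+O(\Lambda)=\tau_*+O(E).
\]
This matrix differs from $T$ by $C+C^\top$, which has norm $O(\sqrt v)=O(E)$. The statement follows from Weyl's inequality.

\item Fix an apex partition of $G$. We have $\sigma_*^3\leq2xv\cdot v/8\leq h^3/4$, so $0<\tau_*<2h/3$. Also $E=o(h)$. By Proposition \ref{prop:sigma}, $-h/4\leq\sigma\leq3h/4$.

Let $G$ also be best at $x'$ for a criterion with constant $\kappa'$. The numbers $\sigma$ and $\theta$ depend only on $G$ and the partition, so Proposition \ref{prop:theta} applies both to $x$ and to $x'$. Hence
\[
8\kappa(x+\tfrac12)-8\kappa'(x'+\tfrac12)=O(\varepsilon).
\]
The number $8\kappa(x+\frac12)$ is the even integer $8x+4$ for the $D$-criterion, and the odd integer $6x+3$ for the $A$-criterion. So the left side is an integer, and therefore it is zero. By parity $\kappa=\kappa'$, and then $x=x'$.\qedhere
\end{enumerate}
\end{proof}

There are $\delta$-regular graphs with exactly $\frac\delta4(3\delta-v-1)$ triangles \cite{Lo,CJK}: take an apex partition, and let $H$ consist of an $(h+1)$-regular graph on $X_1\times Y_1$ and an $h$-regular graph on $X_2\times Y_2$. By Theorem \ref{thm:graphs}, every graph that is best at an $x$ with $1/\varepsilon\leq x\leq h^3/v^2$ has at least $\omega h/4$ more triangles than this. In particular, it is not trace-minimal.

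For $h$ close to $\varepsilon v$, the best graph is still changing when $x$ has order $\delta$. In the computations of \cite{Cak}, the rankings always stabilized by $x=\delta+1$. So no general bound of that kind can be of smaller order than $\delta$.

\section{$A$- and $D$-optimal BIBD-extended designs with block size $k$}\label{sec:designs}

From now on, $\varepsilon$ is the constant of Theorem \ref{thm:graphs}. To realize our multigraphs as designs, we use the following form of the decomposition theorem for dense graphs; see \cite{BKLO}. For every $k\geq2$ there is an $\eta_k>0$ with this property. Let $v$ be sufficiently large, and consider a simple graph on $v$ vertices with minimum degree at least $(1-\eta_k)v$. If its degrees are divisible by $k-1$ and its number of edges is divisible by $\binom k2$, then its edges can be partitioned into copies of $K_k$.

In particular, a BIBD with $\lambda=1$ exists for all large $v\equiv1\pmod{k(k-1)}$, as was first proved by Wilson \cite{Wilson}.

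\begin{lemma}\label{lem:realize}
For every $k\geq2$ there are integers $\lambda_0\geq1/\varepsilon$ and $v_0$ with the following property. Let $v\geq v_0$, and suppose that $k(k-1)$ divides $v-1$ and $\delta$. Then $K_v$ is the concurrence graph of a binary design with block size $k$, and so is $\lambda_0K_v+G$ for every simple $\delta$-regular graph $G$ on $v$ vertices.
\end{lemma}
\begin{proof}
Put $q=k(k-1)$ and choose $\lambda_0\geq\max\{1/\varepsilon,2/\eta_k\}$. The complement of $G$ is regular, with degree divisible by the even number $q$. By Petersen's theorem it splits into $2$-factors, and hence into $q$-regular spanning subgraphs. Distribute these as evenly as possible among graphs $G_0,\ldots,G_{\lambda_0}$. Each $G_i$ is regular, with degree divisible by $q$ and at most $v/\lambda_0+q$.

The multigraph $\lambda_0K_v+G$ is the edge-disjoint union of the complements of the $G_i$. For large $v$, each of these complements satisfies the hypotheses of the decomposition theorem, and so does $K_v$.
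\end{proof}

\begin{theorem}\label{thm:designs}
Let $k\geq2$, and let $\lambda_0$ and $v_0$ be as in Lemma \ref{lem:realize}. Suppose that $v\geq v_0$, that $k(k-1)$ divides $v-1$ and $\delta$, and that $h=(v-1)/2-\delta$ satisfies $v^{2/3}\leq h\leq\varepsilon v$. Put
\[
b=\frac{v\big(\lambda_0(v-1)+\delta\big)}{k(k-1)} .
\]
For $\Phi\in\{A,D\}$ and an integer $y\geq0$, let $\mathcal O_\Phi(y)$ be the set of designs $d$ with parameters $v,b,k$ for which $d[y]$ is $\Phi$-optimal among all designs of its size.
\begin{enumerate}
\item Every set $\mathcal O_\Phi(y)$ is non-empty. It consists of the RGDs with concurrence graph $\lambda_0K_v+G$, where $G$ is $\Phi$-best at $\lambda_0+y$.
\item If $y\leq h^3/v^2-\lambda_0$, then $\mathcal O_\Phi(y)\cap\mathcal O_{\Phi'}(y')=\emptyset$ for every pair $(\Phi',y')\neq(\Phi,y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x=\lambda_0+y$. The concurrence graph of any design of the size of $d[y]$ has at most $x\binom v2+v\delta/2$ edges. Adding an edge to a connected multigraph lowers no Laplacian eigenvalue and raises their sum, so it strictly increases both values.

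By Proposition \ref{prop:RGD}, the value of such a design is therefore at most that of $xK_v+G$, where $G$ is best at $x$. Equality holds only if its concurrence graph has this form. By Lemma \ref{lem:realize}, each such multigraph is the concurrence graph of some $d[y]$. This proves the first part. The second part now follows from Theorem \ref{thm:graphs}.
\end{proof}

Since $\mathcal O_\Phi(y)$ is non-empty, we obtain the same sets if only BIBD-extended designs are allowed to compete, as in \cite{CC}.

\begin{corollary}\label{cor:linear}
There is an absolute constant $c>0$ such that, for every $k\geq2$ and every sufficiently large $v\equiv1\pmod{k(k-1)}$, there is a $b$ for which the sets $\mathcal O_A(y)$ and $\mathcal O_D(y)$, $0\leq y\leq cv$, are non-empty and pairwise disjoint. None of them meets $\mathcal O_A(y')$ or $\mathcal O_D(y')$ for any $y'>cv$.
\end{corollary}
\begin{proof}
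Choose a multiple $\delta$ of $k(k-1)$ with $\varepsilon v-k(k-1)<h\leq\varepsilon v$. For large $v$ we have $h^3/v^2-\lambda_0\geq\varepsilon^3v/2$, so we can take $c=\varepsilon^3/2$ in Theorem \ref{thm:designs}.
\end{proof}

We have not computed $c$, and we do not know whether the number of changes can grow faster than linearly in $v$. These results concern exact optimality; they do not assert that the differences in efficiency are large.

The last corollary shows that the hypothesis of \cite[Theorem 2.8]{CC}, the existence of a member of $\Lam_{v-1}(v,b,k)$, fails infinitely often for every block size.

\begin{corollary}
\begin{enumerate}
\item If the parameters of Theorem \ref{thm:designs} satisfy $h^3\geq\lambda_0v^2$, then $\Lam_{v-1}(v,b,k)=\emptyset$.
\item Let $v$ be odd and $\delta$ even, with $(v^2/\varepsilon)^{1/3}\leq(v-1)/2-\delta\leq\varepsilon v$. Among the simple graphs with $v$ vertices and $v\delta/2$ edges, none maximizes all Laplacian coefficients. The same holds among loopless multigraphs, so $\Lam_{v-1}(v,v\delta/2,2)=\emptyset$.
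\end{enumerate}
\end{corollary}
\begin{proof}
By (\ref{Dvalue}) and the first part of Theorem \ref{thm:designs}, a design with Laplacian matrix in $\Lam_{v-1}(v,b,k)$ would lie in both $\mathcal O_D(0)$ and $\mathcal O_D(1)$. These sets are disjoint.

Suppose that $G$ maximizes all Laplacian coefficients in one of the two classes of the second part. Both classes contain all simple $\delta$-regular graphs on $v$ vertices. By (\ref{Dvalue}) and Proposition \ref{prop:RGD}, $G$ is then simple, $\delta$-regular and $D$-best at every integer $x\geq1/\varepsilon$. This contradicts the second part of Theorem \ref{thm:graphs} with $x=1/\varepsilon$.
\end{proof}

\begin{thebibliography}{AFNW06}

\bibitem[AFNW06]{AFNW}
B.~M. \'Abrego, S.~Fern\'andez-Merchant, M.~G. Neubauer and W.~Watkins.
Trace-minimal graphs and $D$-optimal weighing designs.
\emph{Linear Algebra Appl.}, 412:161--221, 2006.

\bibitem[BC11]{BC}
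R.~A. Bailey and P.~J. Cameron.
Using graphs to find the best block designs.
arXiv:1111.3768, 2011.

\bibitem[BKLO16]{BKLO}
B.~Barber, D.~K\"uhn, A.~Lo and D.~Osthus.
Edge-decompositions of graphs with high minimum degree.
\emph{Adv. Math.}, 288:337--385, 2016.

\bibitem[Cak18]{Cak}
S.~A. Cakiroglu.
Optimal regular graph designs.
\emph{Stat. Comput.}, 28:103--112, 2018. arXiv:1502.05287.

\bibitem[CC19]{CC}
S.~A. Cakiroglu and P.~J. Cameron.
Optimal BIBD-extended designs.
arXiv:1902.04496, 2019.

\bibitem[Che92]{Cheng}
C.-S. Cheng.
On the optimality of $(M.S)$-optimal designs in large systems.
\emph{Sankhy\=a Ser. A}, 54:117--125, 1992.

\bibitem[CJK19]{CJK}
S.~Cambie, R.~de Joannis de Verclos and R.~J. Kang.
Regular Tur\'an numbers and some Gan--Loh--Sudakov-type problems.
arXiv:1911.08452, 2019.

\bibitem[CMW85]{CMW}
C.-S. Cheng, J.~C. Masaro and C.~S. Wong.
Do nearly balanced multigraphs have more spanning trees?
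\emph{J. Graph Theory}, 9:335--341, 1985.

\bibitem[Con86]{Con86}
G.~M. Constantine.
On the optimality of block designs.
\emph{Ann. Inst. Statist. Math.}, 38:161--174, 1986.

\bibitem[Con26]{Con26}
G.~P. Constantine.
Graphs with the maximum number of spanning trees are almost regular.
arXiv:2612.25831, 2026.

\bibitem[Lo09]{Lo}
A.~S.~L. Lo.
Triangles in regular graphs with density below a half.
\emph{Combin. Probab. Comput.}, 18:435--440, 2009.

\bibitem[RP26]{RP}
P.~Romero and L.~Petingi.
Trace-minimal graphs maximizing the number of spanning trees.
arXiv:2610.36127, 2026.

\bibitem[Wil75]{Wilson}
R.~M. Wilson.
An existence theory for pairwise balanced designs, III: Proof of the existence conjectures.
\emph{J. Combin. Theory Ser. A}, 18:71--79, 1975.

\end{thebibliography}

\end{document}
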